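# A poly(log log n) Bicriteria Approximation for Chance-constrained Design of Fully Connected Networks with Independent Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of choosing a cheapest set of edges in an undirected graph on $n$ nodes so that the chosen network becomes disconnected with probability at most $\epsilon$. Edges fail independently, with arbitrary and possibly different probabilities, and each edge can be bought once. For $0<\epsilon\le 1/2$ and any fixed $\gamma>0$, we give a randomized polynomial-time algorithm whose network has risk at most $(1+\gamma)\epsilon$ and cost at most $(\log\log n)^{O(1)}$ times the optimum. Independence is essential, since with arbitrary failure scenarios a factor $\Omega(\log n)$ is unavoidable unless $\mathcal P=\mathcal{NP}$. The main tool is a sensitivity theorem for arbitrary graphs. It limits how quickly the expected number of components can fall when edges are made more reliable. The theorem allows the chance constraint to be controlled by a family of cuts with a simple geometric description, on which knapsack-cover inequalities can be rounded at a small loss.

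## 1 Introduction

This paper concerns the approximability of reliable network design. We are given a graph whose edges have costs and may fail, together with a risk tolerance $\epsilon$. We seek a cheapest subgraph that connects all nodes with probability at least $1-\epsilon$. We show that, when failures are independent and $\epsilon\le1/2$, the optimal cost can be approximated within a factor $(\log\log n)^{O(1)}$ while exceeding $\epsilon$ by an arbitrarily small fixed percentage. We know of no earlier $o(\log n)$ guarantee for arbitrary failure probabilities.

Exact and heuristic methods for the problem include those of Jan, Hwang and Chen [15] and Beraldi, Bruni and Guerriero [6]. Our starting point is the work of Song and Luedtke [26], who give branch-and-cut algorithms based on scenario-based partition inequalities and on probabilistic graph cuts. Their model permits dependent failures, while their test instances are sampled from independent ones. They find the fully connected problem harder in practice than the $s$-$t$ problem, and they ask for better ways to separate strong inequalities at fractional points. Our central routine is of this kind. Given a fractional point, it either rounds the point or finds a violated inequality, which averages knapsack-cover inequalities over cuts that are likely to fail.

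When failure probabilities are extremely small, the chance constraint becomes a lower bound on a weighted minimum cut. Published guarantees for this capacitated problem include $O(\log n)$, by Chakrabarty et al. [10], and $O(\log k)$ for an integer requirement $k$, by Bansal et al. [3]. For highly reliable networks, Karger [17] showed that near-minimum cuts account for almost all of the risk. The less reliable regime has been studied for the purpose of estimating risk [9, 19].

Minimum cuts say little at ordinary risk levels. Suppose $\epsilon=0.05$. A single bridge that fails with probability $0.01$ is acceptable, whereas a tree in which every edge fails with probability $1/n$ is not. Cuts of very different strengths can therefore all matter, and the usual union bound is too weak to tell which ones do. Theorem 2 below replaces that bound.

We use several ideas from other areas. The pockets of Section 3 are a form of important separators [21, 22]. We also use tree packings [18], strong components [5], and knapsack-cover inequalities with round-or-cut separation [8]. The rounding step adapts constructions of small nets for boxes [1] and their weighted versions [11, 28]. Bansal and Pruhs [4] combined such nets with knapsack covers in scheduling.

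**Outline.** Section 2 defines the problem and states the two theorems. Section 3 proves the sensitivity theorem. Section 4 derives the inequalities and shows how to round or separate. Section 5 assembles the algorithm.

## 2 Chance-constrained design with independent failures

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes. Edge $e$ has a rational cost $c_e\ge0$ and fails, independently of the others, with rational probability $q_e$. For $F\subseteq E$, let $U(F)$ be the probability that the surviving edges of $F$ do not connect $V$. The problem is

$$\mathrm{OPT}=\min_{F\subseteq E}\{c(F)\mid U(F)\le\epsilon\}. \tag{1}$$

We write $Q^*$ for an optimal solution. Evaluating $U$ is #P-hard [24], so we allow a small relative error in the risk. We assume that $n$ exceeds an absolute constant, since smaller instances can be solved by enumeration. We abbreviate $(\log\log n)^{O(1)}$ by $\operatorname{pll}(n)$.

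**Theorem 1.** *There is a randomized algorithm that takes a feasible instance of (1) with $0<\epsilon\le1/2$ and a number $\gamma\in(0,1)$, and runs in time polynomial in the input size and $1/\gamma$. With probability at least $2/3$ it returns $F\subseteq E$ with*

$$U(F)\le(1+\gamma)\epsilon,\qquad c(F)\le\gamma^{-2}\operatorname{pll}(n)\cdot\mathrm{OPT}.$$

No such result holds for arbitrary scenario distributions unless $\mathcal P=\mathcal{NP}$. Given a set cover instance with $M$ elements, create nodes $s,t$ and a node $v_i$ for each set. The edges $sv_i$ are free and never fail. Each edge $v_it$ costs one, and survives exactly when set $i$ contains a common, uniformly random element. For $\epsilon=1/(3M)$, any design with risk at most $2\epsilon$ gives a set cover, and any cover gives a design with risk zero. A factor $\Omega(\log n)$ is therefore unavoidable [25].

It is convenient to use the weights $w_e=\ln(1/q_e)$. For any nonnegative weight vector $w$, place on each edge an independent Poisson number of marks with mean $w_e$. An edge is *open* if it is marked and *closed* otherwise. Adding weight vectors corresponds to superposing independent marks. We write $w^F$ for the restriction of $w$ to $F$, and $|w|$ for the total weight.

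Fix a root $r$. A *cut* is a nonempty set $S\subseteq V\setminus\{r\}$. Its boundary is $\delta(S)$, and the cut is *closed* if every boundary edge is closed. Let $N$ be the number of open components that do not contain $r$, and put

$$U(w)=\mathbb P(N\ge1),\qquad \Phi(w)=\mathbb E N .$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $w=w'+w''$ with $w',w''\ge0$, and let $L\ge3$ satisfy $\min\{n,|w''|\}\le e^L\Phi(w)$. Then for every $t\ge0$,*

$$\Phi(w+tw'')\ge\Phi(w)\exp\big(-C(\ln L)^{100}(1+tL)\big).$$

We record three elementary tools. First, a new mark lowers $N$ by one exactly when it joins two components. Hence, for $y\ge0$,

$$-\frac{d}{d\theta}\Phi(w+\theta y)=\mathbb E[\,y\text{-weight of the edges between components}\,]. \tag{2}$$

If this quantity is at most $a\Phi$, then the expected number of non-root components $S$ with $y(\delta(S))\le4a$ is at least $\Phi/2$. This is because each edge lies on the boundary of at most two components.

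Second, a *$\kappa$-partition* is obtained from $\{V\}$ by repeatedly splitting a part along an internal cut of weight less than $\kappa$, until none remains. Every part with at least two nodes then induces a graph with minimum cut at least $\kappa$. If there are $h$ parts, the weight between parts is at most $\kappa(h-1)$.

Third, light cuts have a simple shape. An *alternation* of $S$ in an ordering of $V$ is a consecutive pair of nodes separated by $S$.

**Lemma 3.** *Let $y$ have minimum cut at least $1$, and let $a\ge1$.*

*(a) One can sample an ordering of $V$ in polynomial time so that each $S$ with $y(\delta(S))\le a$ has at most $8a$ alternations with probability at least $1/2$.*

*(b) These sets $S$ have at most $m^{10a}$ distinct intersections with any set of $m\ge2$ nodes.*

*Proof.* By the tree packing theorem [23, 27], $2y$ dominates a convex combination of spanning trees, and such a combination can be computed in polynomial time. With probability at least $1/2$, a tree drawn from it has at most $4a$ edges in $\delta(S)$. Its depth-first order then has at most $8a$ alternations.

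For (b), choose one set $S$ for each intersection. Some ordering works for half of the chosen sets. There are at most $2m^{8a}$ binary strings of length $m$ with at most $8a$ alternations, and $4m^{8a}\le m^{10a}$. □

Suppose $w$ has minimum cut at least $\lambda\ge20\ln n$. Grouping cuts by weight and applying (b) gives, for integers $i\ge1$,

$$\sum_{S:\,w(\delta(S))\ge i\lambda}e^{-w(\delta(S))}\le2n^{10(i+1)}e^{-i\lambda}. \tag{3}$$

## 3 Sensitivity of the number of components

A component with a light boundary is likely to survive a small increase in the weights. We therefore show that components with heavy boundaries cannot be much more numerous than closed cuts with light ones. A heavy boundary is likely to be closed only if it can be placed in many ways. We locate two nearby pieces of it that can each be moved. Two closed positions of one piece then enclose a closed cut with a light boundary.

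### 3.1 Pockets

In this subsection and the next, $H$ is a $\lambda$-edge-connected multigraph on the node set $V$, and $d(X)=|\delta(X)|$. We fix integers $\alpha,k$ with $2\le\alpha\le k\le\alpha\lambda$. For $Y\subsetneq V$, a *pocket of $Y$* is a nonempty connected set $X\subseteq Y$ with $d(X)\le2k$.

**Lemma 4.** *Each node lies in at most $R=k^{O(\alpha)}$ inclusion-maximal pockets of $Y$.*

*Proof.* Let $X$ be a maximal pocket containing $v$. Submodularity of $d$ and maximality of $X$ give the following fact.

> $(*)$ If $A\subseteq Y$ is connected, meets $X$, and satisfies $d(A\cap X)\ge d(A)$, then $A\subseteq X$.

We also use that $d$ is additive over the components of a set. The *best* member of a family is the one with the smallest $d$, then the largest size, with remaining ties broken by a fixed rule.

We reconstruct $X$ while maintaining a connected set $A\subseteq X$ and a set $B$ disjoint from $X$. Initially $B=V\setminus Y$, and $A$ is the best connected subset of $Y$ containing $v$. By $(*)$, $A\subseteq X$. Throughout, every connected proper superset of $A$ that avoids $B$ has a larger value of $d$. In particular $d(A)\le2k$. While $A\ne X$, let $A'$ be the best such superset.

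Suppose first that $d(A')<d(A)+\lambda/2$. There are two possibilities.

- *$X$ meets $A'\setminus A$.* Either the component of $X\cap A'$ containing $A$ is larger than $A$, or $X\cap A'$ has a second component and $d(X\cap A')\ge d(A)+\lambda$. In both cases $d(X\cap A')\ge d(A')$. Thus $A'\subseteq X$, and we replace $A$ by $A'$.
- *$X$ avoids $A'\setminus A$.* We *reject* $A'\setminus A$ by adding it to $B$. The number of edges from $A$ to $A'\setminus A$ is $(d(A)+d(A'\setminus A)-d(A'))/2>\lambda/4$, and they all lie in $\delta(X)$. Rejected sets are disjoint, so there are at most $8\alpha$ rejections.

Suppose instead that $d(A')\ge d(A)+\lambda/2$. We *guess* a neighbor $u\in X\setminus A$ of $A$, in at most $2k$ ways. We replace $A$ by the best connected set that contains $A\cup\{u\}$ and avoids $B$. This set lies in $X$ by $(*)$. The value of $d$ rises by at least $\lambda/2$, so there are at most $4\alpha$ guesses.

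There are at most $2k+8\alpha$ steps. The number of steps, the positions of the rejections and the guesses determine $X$. This gives $k^{O(\alpha)}$ possibilities. □

### 3.2 Counting components in a highly connected graph

Close each edge of $H$ independently with probability $q$. Let $\Phi_H(q)$ be the expected number of non-root components, and let $\Phi_H^k(q)$ count only those with at most $k$ boundary edges. Given $L\ge3$, call a factor *moderate* if it is at most $\exp(O(\alpha^3\sqrt L\ln(kL)))$.

**Proposition 5.** *For $1/2\le q\le3/4$ and $L\ge3$ there is a moderate factor $\Gamma$ such that*

$$\Phi_H^k(q)\le\Gamma\big((2q)^{16L}\Phi_H(1/2)+ne^{-2L}\big).$$

*Proof.* **Regions.** By Lemma 3(b), the sets with $d\le2k$ have VC dimension $O(\alpha\log\alpha)$. The net theorem [14] says that, in VC dimension $D$, some $O(D\eta^{-1}\log(D/\eta))$ points meet every member that contains an $\eta$ fraction of the ground set. Put $M=e^{\sqrt L}$. For each nonempty $Y\subsetneq V$, fix $K_Y\subseteq Y$ of size $(\alpha M)^{O(1)}$ such that

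$$\text{every pocket of }Y\setminus K_Y\text{ has fewer than }|Y|/(2\alpha M)\text{ nodes.} \tag{4}$$

We also construct a set $K$, starting from $\{r\}$. Suppose the largest pocket of $V\setminus K$ has size $m>e^{2L}$. By Lemma 4, at most $2Rn/m$ maximal pockets are larger than $m/2$. For each of them, add to $K$ a net with $\eta=1/2$. This at least halves $m$. After repeating, all pockets of $V\setminus K$ have size at most $e^{2L}$, and

$$|K|-1\le\alpha^{O(1)}Rne^{-2L}.$$

The maximal pockets of $V\setminus K$ are *regions*. Recursively, if $Y$ is a region, so are the maximal pockets of $Y\setminus K_Y$. By (4), the recursion has depth $O(\sqrt L)$, so each node lies in $R^{O(\sqrt L)}$ regions. Following the recursion shows that every connected set with $d\le k$ that avoids $K$ lies in some region $Y$ and meets $K_Y$.

**States and solutions.** A *state* $\tau=(Y,\beta)$ consists of a nonempty set $Y\subseteq V\setminus\{r\}$ and a 0/1 coloring $\beta$ of the outside neighbors of $Y$. The *edges* of a coloring of $Y$ are the bichromatic edges that have an end in $Y$, and its *size* is their number. A *solution* of $\tau$ is a coloring of $Y$ of size at most $k$ such that

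$$\text{no nonempty monochromatic }X\subseteq Y\setminus K_Y\text{ has all of }\delta(X)\text{ bichromatic.} \tag{5}$$

A solution is *closed* if all its edges are closed. If two solutions differ on the set $D$, then every edge of $\delta(D)$ is an edge of one of them. Thus $d(D)\le2k$. By Lemma 3(b), the solutions of $\tau$ have at most $m^{20\alpha}$ restrictions to any $m\ge2$ nodes.

An *initial state* is a region with $\beta\equiv0$. Suppose a component with $d\le k$ lies in a region $Y$ and meets $K_Y$. Start from its indicator coloring and repeatedly flip sets that violate (5). Each flip only removes edges and preserves the colors on $K_Y$. We obtain a closed solution of positive size. At most $|K_Y|$ components meet $K_Y$, so

$$\Phi_H^k(q)\le|K|-1+(\alpha M)^{O(1)}\sum_{\tau\text{ initial}}\mathbb P(\tau\text{ has a closed solution of positive size}). \tag{6}$$

**Plans.** Let $\sigma$ be a solution of $\tau=(Y,\beta)$. Let $\sigma_0$ be a fixed representative of the solutions that agree with $\sigma$ on $K_Y$. The set where $\sigma$ and $\sigma_0$ differ has at most $2k/\lambda\le2\alpha$ components, and each is a pocket of $Y\setminus K_Y$. Each of these components $X$ contains an end of an edge of $\sigma_0$. Otherwise $\sigma_0$ would be constant on $X$ and its neighbors, and $X$ would violate (5) for $\sigma$.

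Enlarge each component to a maximal pocket of $Y\setminus K_Y$, by a fixed rule. Let $Y_1,\dots,Y_m$ be the components of the union of these pockets. They are pairwise nonadjacent, $m\le2\alpha$, and $|Y_i|<|Y|/M$. Coloring the outside neighbors of $Y_i$ by $\sigma$ and $\beta$ gives a *child state* $\tau_i$. The restriction of $\sigma$ to $Y_i$ is a solution of $\tau_i$, of some size $\omega_i$.

The *plan* of $\sigma$ consists of the coloring outside $\bigcup_iY_i$ and the pairs $(\tau_i,\omega_i)$. There are $(\alpha M)^{O(\alpha)}$ choices of $\sigma_0$, at most $2kR$ choices of each pocket, and at most $k+1$ choices of each size. Hence the number of plans of $\tau$ is at most

$$T=M^{O(\alpha)}k^{O(\alpha^2)}.$$

A given node lies in only $k^{O(\alpha^2)}$ child states of $\tau$, counted over all plans. To see this, build $Y_i$ from at most $2\alpha$ maximal pockets, beginning with one that contains the node. Each further pocket can be chosen to contain one of the at most $4\alpha k$ outside neighbors of the union so far. Lemma 4 bounds the number of choices. Given $Y_i$, its outside neighbors have at most $(4\alpha k)^{20\alpha}$ possible colorings.

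Form a forest whose roots are the initial states, in which the children of a state are all its child states. States reached along different paths are treated as distinct. The forest has depth $O(\sqrt L)$. Therefore each node of $H$ lies in at most $\Omega$ states of the forest, where $\Omega$ is moderate. In particular, there are at most $\Omega n$ states.

**Rich pairs.** Summing over the forest, define

$$\Psi=\sum_{(Y,\beta)}\mathbb P(Y\text{ contains a closed cut with }d\le16L).$$

Keep each closed edge closed with probability $1/(2q)$, so that edges end up closed with probability $1/2$. A cut counted above stays closed with probability at least $(2q)^{-16L}$, and then $Y$ contains a whole component. Each component lies in at most $\Omega$ states, so

$$\Psi\le\Omega(2q)^{16L}\Phi_H(1/2). \tag{7}$$

Let $\pi(\tau,\omega)$ be the probability that $\tau$ has a closed solution of size $\omega$. Call $(\tau,\omega)$ *rich* if $\pi(\tau,\omega)>3q^\omega$, and *poor* otherwise.

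For a rich pair, list its solutions. Take the shortest initial segment that contains a closed solution with probability at least $\pi/3$. That probability is at most $\pi/3+q^\omega\le2\pi/3$. So the rest of the list also contains a closed solution with probability at least $\pi/3$. Both events are decreasing in the set of open edges. By Harris's inequality [13], both occur with probability at least $\pi^2/9$. Two distinct closed solutions differ on a closed cut with $d\le2\omega$. Consequently,

$$\sum_{(\tau,\omega)\text{ rich},\ \omega\le8L}\pi(\tau,\omega)^2\le9(k+1)\Psi. \tag{8}$$

A *fork* is a plan together with two of its rich pairs, both of size at most $8L$ and both having a closed solution of the stated size. The two events depend on disjoint sets of edges, so they are independent. Each pair occurs in at most $T$ plans, with at most $2\alpha$ partners in each. Since $\pi_1\pi_2\le(\pi_1^2+\pi_2^2)/2$, (8) shows that the expected number of forks is at most a moderate factor times $\Psi$.

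**Threads.** *Expand* a solution by taking its plan and recursively expanding its restrictions to the rich pairs of that plan. Call the solution a *thread* if no plan in the expansion has two or more rich pairs. We claim that

$$\sum_\tau\mathbb P(\tau\text{ has a closed thread of size}>8L)\le(\text{moderate})\cdot nq^{8L}. \tag{9}$$

A thread follows a path $\tau_0,\dots,\tau_j$ in the forest, with sets $Y_0\supset\dots\supset Y_j$. Put $Y_{j+1}=\emptyset$. The *side edges* of step $i$ are the edges of the solution that touch $Y_i$ but not $Y_{i+1}$. The side edges of all steps partition the edges of the solution. Call a step *large* if it is the last one or has at least $\lambda/2$ side edges. At most $2\alpha+1$ steps are large.

At any other step, the states $\tau_i$ and $\tau_{i+1}$ determine the coloring of $Y_i\setminus Y_{i+1}$. Indeed, two candidate colorings agree on the outside neighbors of $Y_{i+1}$. Every boundary edge of the set where they differ is therefore a side edge of one of them. That set has $d<\lambda$, so it is empty.

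Describe a thread by its path, its large steps, and the plans at those steps. A path is determined by its last state and its length. So the number of descriptions is at most $\Omega n\,(O(\sqrt L)\,T)^{2\alpha+2}$, which is a moderate factor times $n$. A description of a closed thread of size $\omega$ requires certain specified edges to be closed. It also requires at most $2\alpha(2\alpha+1)$ poor pairs to have closed solutions. These requirements involve disjoint sets of edges, and their sizes sum to $\omega$. Their joint probability is at most $3^{2\alpha(2\alpha+1)}q^\omega$. This proves (9).

**Conclusion.** Consider a closed solution of positive size of an initial state.

- If its size is at most $8L$, its nodes of color 1 form a closed cut counted in $\Psi$.
- If it is larger and is a thread, it is counted in (9).
- Otherwise, take a deepest plan in its expansion that has at least two rich pairs. The restrictions to two such pairs are closed threads. Either one of them has size greater than $8L$ and is counted in (9), or they form a fork.

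Each state of the forest descends from exactly one initial state. So the sum in (6) is at most a moderate factor times $\Psi+nq^{8L}$. Now use (7) and $(3/4)^{8L}\le e^{-2L}$. □

### 3.3 General weights

**Lemma 6.** *Let $L$ be sufficiently large, let $s=L^{-1/20}$, and suppose $n-1\le e^L\Phi(w)$. Then $\Phi((1-s)w)\le e^{40sL}\Phi(w)$.*

*Proof.* Put $\phi(\theta)=\Phi(\theta w)$. The function $\ln\phi$ falls by at most $L$ on $[0,1]$. So some $\theta\in[1-2s,1-s]$ has $-\phi'(\theta)\le(L/s)\phi(\theta)$.

Let $H$ be the multigraph formed by the marks of $2w$. Closing its edges with probability $q=1-\theta/2$ gives the process for $\theta w$. Closing them with probability $1/2$ gives the process for $w$. The closed marks are independent of the open ones and have mean at most $2w$. By (2), the expected number of edges of $H$ between components at parameter $q$ is thus at most $2(L/s)\phi(\theta)$. With $k=\lceil8L/s\rceil$, it follows that

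$$\mathbb E\,\Phi_H^k(q)\ge\phi(\theta)/2 .$$

Put $\lambda=\lceil sL\rceil$, and take a $\lambda$-partition of $H$, with $h$ parts. The non-root parts have on average at most $2\lambda$ boundary edges. By convexity, $\Phi_H(1/2)\ge(h-1)4^{-\lambda}$. Identify one node of each non-root part with $r$. The resulting graph is $\lambda$-edge-connected. The identification does not increase $\Phi_H(1/2)$, and it lowers $\Phi_H^k(q)$ by at most $h-1$.

Apply Proposition 5 to this graph with $\alpha=\lceil k/\lambda\rceil=O(L^{0.1})$. Then $\ln\Gamma=O(L^{0.8}\ln L)=o(sL)$ and $2q\le1+2s$. Averaging over $H$ gives

$$\phi(\theta)/2\le4^\lambda\phi(1)+\Gamma\big(e^{32sL}\phi(1)+ne^{-2L}\big).$$

The claim follows because $ne^{-2L}\le\phi(1)$ and $\phi(1-s)\le\phi(\theta)$. □

*Proof of Theorem 2.* Put $f(L)=C_0(\ln L)^{100}$ for a large constant $C_0$. We first prove, for graphs with any number $n\ge2$ of nodes, that $n-1\le e^L\Phi(w)$ implies

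$$\Phi((1+t)w)\ge\Phi(w)\,e^{-f(L)(1+tL)}. \tag{10}$$

We use induction on $\lceil L\rceil$. Some $\theta\in[1/2,1]$ has $-\phi'(\theta)\le2L\phi(\theta)$. By the remark after (2), the expected number of non-root components at $\theta$ with boundary weight at most $8L$ is at least $\phi(\theta)/2$. Each survives until $1+t$ with probability at least $e^{-8L(t+1/2)}$. This proves (10) for $L$ below any fixed constant, provided $C_0$ is large enough.

For larger $L$, reveal the marks of $(1-s)w$ and contract the components. Let $n'$ be the number of nodes that remain, and let $\Phi'$ be the value of $\Phi$ for the contracted graph with weights $sw$. Then $\mathbb E\Phi'=\Phi(w)$, and Lemma 6 gives $\mathbb E(n'-1)\le e^{40sL}\Phi(w)$. So the outcomes with $n'-1\le2e^{40sL}\Phi'$ contribute at least half of $\mathbb E\Phi'$.

Apply the induction hypothesis to these outcomes with $L'=41sL\le L^{0.96}$ and $t'=t/s$. We obtain

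$$\Phi((1+t)w)\ge\tfrac12\Phi(w)\,e^{-f(L')(1+41tL)}.$$

Since $f(L')\le0.96^{100}f(L)\le f(L)/50$, this proves (10).

For the general statement, reveal the marks of $w'$ and contract. Define $n'$ and $\Phi'$ as before, now with weights $w''$. At most $2|w''|$ nodes have weighted degree at least 1. Every other node is isolated with probability at least $1/e$. Thus $n'-1\le\min\{n,\,2|w''|+e\Phi'\}$, and $\mathbb E(n'-1)\le5e^L\Phi(w)$. The outcomes with $n'-1\le10e^L\Phi'\le e^{2L}\Phi'$ contribute at least half of $\mathbb E\Phi'$. Applying (10) to them, with $2L$ in place of $L$, proves the theorem. □

## 4 Inequalities based on light cuts

In this section the weights $w$ are positive rationals, $\epsilon\le0.6$, and $U(w^{Q^*})\le\epsilon$. We know a number $B\ge c(Q^*)$. We also have a design $F_0$ that is nearly feasible after its weights are doubled:

$$U(2w^{F_0})\le1.2\,\epsilon. \tag{11}$$

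### 4.1 The family of light cuts

**Lemma 7.** *One can compute in polynomial time a vector $y$ with minimum cut at least $1$, and an integer $\xi=\operatorname{pll}(n)$, such that every $F\supseteq F_0$ with $\Phi(w^F)\ge e^\xi\epsilon$ satisfies*

$$\Phi(w^F+y)\ge e^{-\xi}\Phi(w^F).$$

*Proof.* By (11), $w^{F_0}$ has minimum cut at least $\kappa_0=\frac14\ln(1/\epsilon)\ge\frac18$. Put $\kappa_j=2^j\kappa_0$, and let $J$ be the first index with $\kappa_J\ge\ln n$. Then $J=O(\log\log n)$.

Take nested $\kappa_j$-partitions $\mathcal P_j$ for $w^{F_0}$, with $\mathcal P_0=\{V\}$. For $j<J$, let $E_j$ consist of the edges of $F_0$ that lie inside parts of $\mathcal P_j$ and between parts of $\mathcal P_{j+1}$. Let $E_J$ consist of those inside parts of $\mathcal P_J$. Define

$$y=\sum_{j=0}^Jw^{E_j}/\kappa_j .$$

Given a cut, take the largest $j$ for which it splits a part of $\mathcal P_j$. Its edges inside that part lie in $E_j$ and have weight at least $\kappa_j$. So $y$ has minimum cut at least 1.

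Suppose first that $\epsilon<n^{-160}$. Then $J=0$ and $\kappa_0\ge40\ln n$. By (3), the expected number of closed cuts with $y(\delta(S))\ge10$ is at most $\epsilon$. Every other component survives the marks of $y$ with probability at least $e^{-10}$. So $\xi=11$ works.

Now suppose that $\epsilon\ge n^{-160}$. We claim that $|\mathcal P_j|\le e^{O(\kappa_j)}$, and we may assume $|\mathcal P_j|\ge2$. Under the weights $2w^{F_0}$, at least half of the parts have boundary weight at most $8\kappa_j$. Among these we can greedily choose at least $|\mathcal P_j|/(160\kappa_j+2)$ parts with weight at most $0.1$ between any two.

Let $Z$ count the chosen parts whose boundaries are closed, and let $\mu=\mathbb EZ$. Then $\mathbb EZ^2\le\mu+e^{0.1}\mu^2$. If $\mu\ge5$, then $\mathbb P(Z>0)\ge\mu^2/\mathbb EZ^2>3/4$, which contradicts (11). Hence $|\mathcal P_j|\le5(160\kappa_j+2)e^{8\kappa_j}$, as claimed.

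It follows that $\min\{n,w(E_j)\}\le e^{O(\kappa_j)}\epsilon$ for every $j\le J$. Add the $J+1$ summands of $y$ to $w^F$ one at a time. As long as $\Phi\ge\epsilon$, Theorem 2 applies with $w''=w^{E_j}$, $L=O(\kappa_j)=O(\log n)$ and $t=1/\kappa_j$. Each step then lowers $\ln\Phi$ by at most some integer $\xi_0=\operatorname{pll}(n)$. Take $\xi=(J+1)\xi_0$. The hypothesis $\Phi(w^F)\ge e^\xi\epsilon$ ensures that $\Phi\ge\epsilon$ throughout. □

**Definition 8.** *Put $a=8\xi$. A cut $S$ is* light *if $y(\delta(S))\le a$. The family of light cuts is $\mathcal S$.*

We next show that a feasible design has few closed light cuts on average.

**Lemma 9.** *There is $\Lambda=e^{\operatorname{pll}(n)}$ such that every weight vector $v$ with $U(v)\le\epsilon$ satisfies*

$$\sum_{S\in\mathcal S}e^{-v(\delta(S))}\le\Lambda\epsilon .$$

*Proof.* Suppose first that $\epsilon<n^{-160}$. The minimum cut $\lambda$ of $v$ satisfies $e^{-\lambda}\le\epsilon$. For distinct cuts $S,S'$,

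$$v(\delta(S)\cup\delta(S'))=\tfrac12\big(v(\delta(S))+v(\delta(S'))+v(\delta(S\triangle S'))\big).$$

Apply (3) to $v/2$. The expected number of pairs of closed cuts is then at most $e^{-\lambda/2}(2n^{20}e^{-\lambda/2})^2\le\epsilon$. By Bonferroni's inequality, the expected number of closed cuts is at most $2\epsilon$.

Now suppose that $\epsilon\ge n^{-160}$, and put $h=1/\ln n$ and $p=5a$. Since $|\mathcal S|\le n^{10a}$, the light cuts with $v(\delta(S))\ge(10a+160)\ln n$ contribute at most $\epsilon$. For the others, replacing $v$ by $(1+h)v$ changes each term by a factor $e^{O(a)}$.

A closed cut is a union of components. By Lemma 3(b), applied to one node from each component, at most $(2N)^{2p}$ light cuts are closed. It therefore suffices to bound $g(1+h)$, where $g(\theta)=\mathbb EN^{2p}$ under the weights $\theta v$.

Let $W$ be the $v$-weight between components, and let $\Delta=N^p-(N-1)^p$. Note that $W=0$ when $N=0$. The Poincaré inequality for Poisson variables [20] bounds the variance of a function by the sum, over the variables, of the mean of the variable times the expected squared effect of adding one mark. For $1\le\theta\le2$ it gives $\operatorname{Var}N^p\le2\mathbb E[W\Delta^2]$. Also $(\mathbb EN^p)^2\le U(\theta v)\,g\le\frac34g$ by Cauchy–Schwarz. Together with differentiation as in (2), this gives

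$$g\le8\,\mathbb E[W\Delta^2],\qquad -g'\ge\mathbb E[W\Delta N^p].$$

Put $D=\lceil16p^2\ln^2n\rceil$ and $\rho=D/(8p)$. If $N>D$ then $\Delta\le(p/D)N^p$, and if $1\le N\le D$ then $\Delta\le D^p$. Therefore

$$g'+\rho g\le8\rho D^{2p}\,\mathbb E[W;\,N\le D].$$

The last expectation equals $-\frac d{d\theta}\mathbb E\min\{N,D\}$, so its integral over $\theta\ge1$ is at most $D\epsilon$. Integrating, and using $g(1)\le n^{2p}\epsilon$ and $\rho h\ge2p\ln n$, we get

$$g(1+h)\le e^{-\rho h}n^{2p}\epsilon+8\rho D^{2p+1}\epsilon\le(1+D^{2p+2})\,\epsilon .$$

Finally, $p\ln D=\operatorname{pll}(n)$. □

### 4.2 Rounding

For $A\subseteq F\subseteq E$ and a cut $S$, put $R_S=w(\delta(S)\cap(F\setminus A))$ and

$$\ell_S(x)=\sum_{e\in\delta(S)\setminus A}\min\{w_e/R_S,\,1\}\,x_e .$$

The coefficients are 1 when $R_S=0$. If a design $Q$ has more weight on $\delta(S)$ than $F$ does, then $Q\setminus A$ has weight greater than $R_S$ there. Writing $\chi^Q$ for the incidence vector of $Q$, we obtain the knapsack-cover inequality

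$$w^Q(\delta(S))>w^F(\delta(S))\quad\Longrightarrow\quad\ell_S(\chi^Q)\ge1. \tag{12}$$

**Lemma 10.** *Given $x\ge0$, one can find, in randomized polynomial time and with high probability, sets $A\subseteq F$ with $F\supseteq F_0$ such that*

$$c(F)\le c(F_0)+\operatorname{pll}(n)\,c\cdot x,\qquad \ell_S(x)<\tfrac14\quad\forall S\in\mathcal S .$$

*Proof.* Put $b=(8a+1)^2$, $\eta=1/(24b)$ and $A=\{e\mid x_e\ge\eta\}$. Then $c(A)\le c\cdot x/\eta$.

Sample $O(a\log n)$ orderings from Lemma 3. With high probability, every light cut has at most $8a$ alternations in one of them. For each ordering, represent each edge outside $A$ by a point in $\mathbb R^3$. Its coordinates are the position of its earlier end, the position of its later end, and its rank by weight. We first find a cheap set of edges that meets every axis-parallel box of $x$-mass at least $\eta$, in every ordering.

Let $t=\Theta(\log n)$, and create a Poisson number of copies of each $e\notin A$ with mean $16tx_e/\eta$. There are polynomially many distinct boxes. So with high probability every box of mass at least $\eta$ contains at least $8t$ copies. Replace the coordinates of the copies by their ranks, breaking ties arbitrarily.

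Every interval of ranks is the union of a suffix of a dyadic interval and a prefix of a dyadic interval. So every box is a union of at most eight sets, each the intersection of a dyadic box with an orthant. Call such an intersection a *corner* if it has exactly $t$ copies. By shrinking an orthant, every box with at least $8t$ copies contains a corner.

Orthants cut out $O(mt^2)$ nonempty subsets of size at most $t$ from $m$ points in $\mathbb R^3$. This is the Clarkson–Shor bound [12] applied to the linear complexity of a union of orthants [7]. Each copy lies in $O(\log^3n)$ dyadic boxes per ordering. Hence any $m$ copies contain at most $Pm$ corners, where $P=(\log n)^{O(1)}$. Apply this to the $m$ most expensive copies, for every $m$. It follows that the sum, over all corners, of the cost of the cheapest copy in the corner is at most $P$ times the total cost of the copies.

Select each copy with probability $\min\{1,\ln(Pt)/t\}$. Then add the cheapest copy of every corner that was missed. A corner is missed with probability at most $1/(Pt)$, so the expected cost is $O(\eta^{-1}\ln(Pt))\,c\cdot x$. Repetition achieves such a cost with high probability. Let $F$ consist of the selected edges together with $A$ and $F_0$.

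Suppose that $\ell_S(x)\ge1/4$ for some $S\in\mathcal S$. In a suitable ordering, $\delta(S)\setminus A$ is a union of at most $b$ boxes, given by pairs of intervals of nodes. One of these boxes contributes at least $1/(4b)=6\eta$ to $\ell_S(x)$. List its edges by decreasing weight rank. Cut the list into consecutive groups of mass in $[\eta,2\eta)$, followed by a remainder of mass less than $\eta$.

Each full group is a box, so it contains an edge of $F\setminus A$. The coefficient of that edge is at least every coefficient in the next group. The first group contributes at most $2\eta$. Therefore

$$6\eta\le2\eta\Big(1+\sum_{e\in\delta(S)\cap(F\setminus A)}\min\{w_e/R_S,1\}\Big)\le4\eta,$$

which is a contradiction. □

### 4.3 Separation

Karger's algorithm [17] estimates $U$ within any inverse-polynomial relative error in randomized polynomial time, for arbitrary independent failure probabilities. By deletion and contraction [16], it also lets us sample the edge states conditioned on disconnection, with negligible error. Since $1\le N\le n$ under this conditioning, we can estimate $\Phi$ as well.

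**Proposition 11.** *There is $\Lambda'=e^{\operatorname{pll}(n)}$ such that one can find, in randomized polynomial time and with high probability, a design $F$ with*

$$\Phi(w^F)\le\Lambda'\epsilon,\qquad c(F)\le c(F_0)+\operatorname{pll}(n)\,B .$$

*Proof.* Take $\Lambda'=160\Lambda e^\xi$. Given $x\ge0$ with $c\cdot x\le2B$, apply Lemma 10 and estimate $\Phi(w^F)$ within a factor 2. Either we can return $F$, or we know that $\Phi(w^F)\ge40\Lambda e^\xi\epsilon$. In the second case we separate $x$ from $\chi^{Q^*}$.

For $S\in\mathcal S$, define

$$\nu(S)=\int_0^1\mathbb P(S\text{ is a component under }w^F+\theta y)\,d\theta\ \le\ e^{-w^F(\delta(S))}.$$

By Lemma 7, $\ln\Phi(w^F+\theta y)$ falls by at most $\xi$ on $[0,1]$. So its rate of decrease is at most $2\xi$ on at least half of the interval. The remark after (2) and the choice $a=8\xi$ give

$$\nu(\mathcal S)\ge\tfrac14e^{-\xi}\Phi(w^F)\ge10\Lambda\epsilon .$$

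By Lemma 9, the light cuts with $w^{Q^*}(\delta(S))\le w^F(\delta(S))$ have total $\nu$-mass at most $\Lambda\epsilon$. By (12), a cut drawn in proportion to $\nu$ therefore satisfies $\ell_S(\chi^{Q^*})\ge1$ with probability at least $9/10$.

To draw such a cut, sample the states of $F$ conditioned on disconnection. Choose $\theta$ uniformly, add the marks of $\theta y$, and choose a uniformly random node. Accept if that node is the first node, in a fixed order, of a component belonging to $\mathcal S$. The acceptance probability is $\nu(\mathcal S)/(nU(w^F))\ge e^{-\xi}/(4n)$, which is inverse polynomial.

Draw $S_1,\dots,S_n$ independently in this way. With probability $1-e^{-\Omega(n)}$, the inequality

$$\frac1n\sum_{i=1}^n\ell_{S_i}(z)\ge\frac12 \tag{13}$$

holds for every $z\ge\chi^{Q^*}$. By Lemma 10, $x$ violates (13).

Now run the ellipsoid method on the $m$ variables whose edges cost at most $B$, starting from the cube $[0,2]^m$. The box $\chi^{Q^*}+[0,1/m]^m$ lies in this cube, satisfies $c\cdot z\le2B$, and with high probability satisfies every generated inequality. Its volume is $m^{-m}$. So a design is returned within polynomially many iterations. □

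## 5 The approximation algorithm

Two steps remain. We need a first design to start from, and a way to pass from a bound on $\Phi$ to the required bound on $U$.

**Lemma 12.** *One can find, in randomized polynomial time and with high probability, a design $F$ of cost $O(c(Q^*))$ with $U(\theta_0w^F)\le\epsilon$, where $\theta_0=O(\log^2n)$.*

*Proof.* Put $\kappa=\ln(1/\epsilon)\ge1/2$ and $u_e=\min\{w_e/\kappa,1\}$. Find a cheapest $x\in[0,1]^E$ with $\sum_{e\in\delta(S)}u_ex_e\ge1$ for all cuts $S$. The vector $\chi^{Q^*}$ is feasible for this program.

Call $e$ *weak* if $u_e\le1/(200\ln n)$, and *strong* otherwise. Buy each weak edge with probability $x_e$. Give the bought weak edges capacity $u_e$, and the strong edges capacity $u_ex_e$. By a Chernoff bound, a cut of fractional value at least $i$ loses more than half its value with probability at most $n^{-25i}$. By Lemma 3(b), with high probability all cuts keep capacity at least $1/2$. By repetition we may also assume that the bought edges cost $O(c\cdot x)$.

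Scan the strong edges by increasing cost. Buy and contract each one whose ends are still distinct. Before the scan and after every step, repeatedly contract any set of at least two current nodes on which the bought weak edges have minimum cut at least $1/8$.

When $h\ge2$ nodes remain, the weak capacity between them is at most $(h-1)/8$, and the total capacity between them is at least $h/4$. So the unscanned strong edges have $x$-mass at least $(h-1)/8$. This shows that the process ends with one node. It also shows that, for every $z$, the number of bought strong edges of cost above $z$ is at most $8\sum_{e:\,c_e>z}x_e$. Integrating over $z$ bounds their total cost by $8\,c\cdot x$.

Every cut is destroyed by some first contraction. Hence $w^F$ has minimum cut at least $\kappa/(200\ln n)$. Choose $\theta_0=O(\log^2n)$ so that $\theta_0w^F$ has minimum cut at least $\kappa+21\ln n$, and apply (3). □

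The final step uses the scenario-based partition inequalities of [26].

**Lemma 13.** *Let $\gamma\le0.2$, and suppose $\Phi(w^F)\le\Lambda'\epsilon$. One can find, in randomized polynomial time and with high probability, a set $X$ of cost at most $\gamma^{-2}\operatorname{pll}(n)B$ with $U(w^{F\cup X})\le(1+\gamma)\epsilon$.*

*Proof.* Put $\zeta=\gamma/10$ and $u=U(w^F)\le\Lambda'\epsilon$. Sample scenarios for all of $E$, conditioned on $F$ being disconnected. Let $E_k$ be the set of open edges in scenario $k$, and let $N_k$ be the number of non-root components of $F\cap E_k$. By Hoeffding's inequality and a union bound, polynomially many samples ensure two properties with high probability.

- For every $X\subseteq E$, the fraction of scenarios in which $F\cup X$ is disconnected is within $\zeta\epsilon/u$ of $U(w^{F\cup X})/u$.
- The average of the $N_k$ is at most $2\Lambda'\epsilon/u$.

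Maximize the average of variables $z_k\in[0,1]$, subject to $x\ge0$, $c\cdot x\le B$, and

$$\sum_{e\in E_k\cap\delta(\mathcal P)}x_e\ge(|\mathcal P|-1)\,z_k .$$

Here $\mathcal P$ ranges over the partitions whose parts are unions of components of $F\cap E_k$, and $\delta(\mathcal P)$ is the set of edges between parts. Partition inequalities can be separated in polynomial time [2], so this program can be solved. The design $Q^*$ shows that the optimal average of $1-z_k$ is at most $(1+\zeta)\epsilon/u$. Thus the fraction of scenarios with $z_k<\zeta$ is at most $\frac{1+\zeta}{1-\zeta}\,\epsilon/u$.

Put $K=\zeta^{-1}\ln(20\Lambda'/\zeta)$. Let edges arrive at rates $x_e$ during the time interval $[0,K]$, and let $X$ be the set of edges that arrive. In scenario $k$, when $j+1$ components remain, two of them merge at rate at least $jz_k$. So the scenario ends disconnected with probability at most $N_ke^{-Kz_k}$.

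By Markov's inequality, with probability at least $0.8$ we have both $c(X)\le10KB$ and that the disconnected scenarios with $z_k\ge\zeta$ form a fraction at most $\zeta\epsilon/u$ of the sample. Repeat the experiment. Among the trials within the cost bound, keep the one that connects the most scenarios. Then

$$U(w^{F\cup X})\le\Big(\frac{1+\zeta}{1-\zeta}+2\zeta\Big)\epsilon\le(1+\gamma)\epsilon. \qquad\square$$

*Proof of Theorem 1.* It suffices to obtain risk $(1+O(\gamma))\epsilon$ for $\gamma\le0.2$, since $\gamma$ can then be rescaled.

Cap all weights at $\ln(10|E|/(\gamma\epsilon))$. This raises the risk of any design by at most $\gamma\epsilon/10$. Round the weights down to rationals with total error at most $\gamma/10$, which multiplies any risk by at most $e^{\gamma/10}$. Delete edges of weight zero. Neither change lowers any risk. After increasing $\epsilon$ by a factor $1+O(\gamma)$, we may therefore assume that the weights are positive rationals, that $\epsilon\le0.6$, and that $U(w^{Q^*})\le\epsilon$.

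Suppose we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. Apply Lemma 12, taking $\theta_0$ to be a power of two. Then run one stage for each of $\theta=\theta_0/2,\theta_0/4,\dots,1$, using the weights $\theta w$. The design $Q^*$ is feasible in every stage, because $\theta\ge1$. The design from the previous stage satisfies (11). Proposition 11 and Lemma 13 extend it to a design $F$ with $U(\theta w^F)\le(1+\gamma)\epsilon$, at an additional cost of at most $\gamma^{-2}\operatorname{pll}(n)B$. There are $O(\log\log n)$ stages, and the last one gives the required design.

To remove the assumption on $B$, try $B=0$ and all powers of two between the smallest positive cost and $2c(E)$. Stop any run that exceeds its polynomial time bound. Estimate the risk of every output by [17], and return the cheapest design whose estimated risk is at most $(1+2\gamma)\epsilon$. □

## 6 Concluding Remarks

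Allowing a small relative error in the risk, the fully connected design problem is logarithmically hard to approximate under general failure scenarios. Under independent failures with $\epsilon\le1/2$, it admits a $(\log\log n)^{O(1)}$ approximation. The proof shows that a design with many components on average must be weak on a family of geometrically simple cuts. An average of knapsack-cover inequalities over those cuts then separates any fractional point that cannot be rounded.

The result is asymptotic. The exponent hidden in $\operatorname{pll}(n)$ is large, we have not tried to optimize it, and we report no computations. It would be useful to test whether inequalities like (13), generated from the failures of a rounded solution, reduce the root gaps observed in [26].

We have not obtained a constant approximation factor for arbitrary failure probabilities. We also do not know whether the factor $(\ln L)^{100}$ in Theorem 2 can be replaced by a constant. It arises because each of the $O(\log\log L)$ applications of Lemma 6 loses a constant factor.

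## References

[1] Aronov, B., Ezra, E., Sharir, M.: Small-size ε-nets for axis-parallel rectangles and boxes. SIAM J. Comput. **39**, 3248–3282 (2010)

[2] Baïou, M., Barahona, F., Mahjoub, A.R.: Separation of partition inequalities. Math. Oper. Res. **25**, 243–254 (2000)

[3] Bansal, I., Cheriyan, J., Khanna, S., Simmons, M.: Improved approximation algorithms for capacitated network design and flexible graph connectivity. In: Proc. ICALP (2025)

[4] Bansal, N., Pruhs, K.: The geometry of scheduling. SIAM J. Comput. **43**, 1684–1698 (2014)

[5] Benczúr, A.A., Karger, D.R.: Randomized approximation schemes for cuts and flows in capacitated graphs. SIAM J. Comput. **44**, 290–319 (2015)

[6] Beraldi, P., Bruni, M.E., Guerriero, F.: Network reliability design via joint probabilistic constraints. IMA J. Manag. Math. **21**, 213–226 (2010)

[7] Boissonnat, J.-D., Sharir, M., Tagansky, B., Yvinec, M.: Voronoi diagrams in higher dimensions under certain polyhedral distance functions. Discrete Comput. Geom. **19**, 485–519 (1998)

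[8] Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proc. SODA, pp. 106–115 (2000)

[9] Cen, R., Li, J., Panigrahi, D.: Network unreliability in almost-linear time. arXiv:2503.23526 (2025)

[10] Chakrabarty, D., Chekuri, C., Khanna, S., Korula, N.: Approximability of capacitated network design. Algorithmica **72**, 493–514 (2015)

[11] Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: Proc. SODA, pp. 1576–1585 (2012)

[12] Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4**, 387–421 (1989)

[13] Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. **56**, 13–20 (1960)

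[14] Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)

[15] Jan, R.-H., Hwang, F.-J., Chen, S.-T.: Topological optimization of a communication network subject to a reliability constraint. IEEE Trans. Reliab. **42**, 63–70 (1993)

[16] Jerrum, M.R., Valiant, L.G., Vazirani, V.V.: Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci. **43**, 169–188 (1986)

[17] Karger, D.R.: A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. SIAM J. Comput. **29**, 492–514 (1999)

[18] Karger, D.R.: Minimum cuts in near-linear time. J. ACM **47**, 46–76 (2000)

[19] Karger, D.R.: A phase transition and a quadratic time unbiased estimator for network reliability. In: Proc. STOC, pp. 485–495 (2020)

[20] Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)

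[21] Marx, D.: Parameterized graph separation problems. Theoret. Comput. Sci. **351**, 394–406 (2006)

[22] Marx, D., Razgon, I.: Fixed-parameter tractability of multicut parameterized by the size of the cutset. SIAM J. Comput. **43**, 355–388 (2014)

[23] Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. London Math. Soc. **36**, 445–450 (1961)

[24] Provan, J.S., Ball, M.O.: The complexity of counting cuts and of computing the probability that a graph is connected. SIAM J. Comput. **12**, 777–788 (1983)

[25] Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In: Proc. STOC, pp. 475–484 (1997)

[26] Song, Y., Luedtke, J.R.: Branch-and-cut approaches for chance-constrained formulations of reliable network design problems. Math. Program. Comput. **5**, 397–432 (2013)

[27] Tutte, W.T.: On the problem of decomposing a graph into n connected factors. J. London Math. Soc. **36**, 221–230 (1961)

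[28] Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: Proc. STOC, pp. 641–648 (2010)
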